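# On dyadic simultaneous packings of T-joins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T_1,T_2$ be nonempty vertex sets of even cardinality in a graph with integer capacities. Suppose that $T_1$-joins and $T_2$-joins can be fractionally packed together, each in a prescribed integer amount. We prove that the fractions can be chosen *dyadic*, in every such graph, if and only if $|T_1\triangle T_2|\le 2$ or $|T_1|,|T_2|\le 4$. For any other pair of terminal sets, every denominator can be forced. As an application, every feasible multiflow problem with integer data whose demand graph consists of two disjoint triangles has a dyadic solution. We also prove Karzanov's half-integrality conjecture for this demand graph in the case where every solution saturates every edge.

## 1 Introduction

Let $G=(V,E)$ be a graph, possibly with parallel edges. For $T\subseteq V$ of even cardinality, a *$T$-join* is an edge set whose odd degree vertices are exactly those of $T$. A *$T$-cut* is a cut $\delta(U)$ with $|U\cap T|$ odd.

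An *instance* consists of $G$, capacities $w\in\mathbb Z_+^E$, nonempty *terminal sets* $T_1,\dots,T_k\subseteq V$ of even cardinality, and demands $d_1,\dots,d_k\in\mathbb Z_+$. A *simultaneous packing* is a solution to the system

$$
\begin{array}{ll}
\sum\big(y^i_J: J\text{ a }T_i\text{-join}\big)=d_i & \forall i\\[2pt]
\sum_i\sum\big(y^i_J: e\in J\big)\le w_e & \forall e\in E\\[2pt]
y^i_J\ge 0 & \forall i,\ \forall J\text{ a }T_i\text{-join.}
\end{array}
$$

The instance is *feasible* if a solution exists. The *load* of $y^i$ on $e$ is $\sum(y^i_J:e\in J)$. Which denominators does a simultaneous packing need?

A rational is *dyadic* if its denominator is a power of two, and a vector is dyadic if its entries are. Call $(T_1,\dots,T_k)$ *dyadic* if every feasible instance with these terminal sets, on any graph containing them, has a dyadic simultaneous packing.

Two cases have been studied. Abdi, Cornuéjols and Palion [3] used the matching lattice to show that a single terminal set is always dyadic. If instead every terminal set has two elements, we have the undirected multiflow problem. Two commodities can then be routed half-integrally, by a theorem of Hu [8], whereas Lomonosov [13] showed that three commodities need unbounded denominators.

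Do the two positive results have a common generalization, that is, is every pair $(T_1,T_2)$ dyadic? It is not, and our main result determines the pairs that are.

**Theorem 1.1.** *Let $T_1,T_2$ be nonempty finite sets of even cardinality. Then $(T_1,T_2)$ is dyadic if, and only if,*

$$|T_1\triangle T_2|\le 2\qquad\text{or}\qquad |T_1|,|T_2|\le 4 .$$

*If neither condition holds, then for every integer $q\ge1$ there is a feasible instance with these terminal sets in which the least common denominator of every simultaneous packing is a multiple of $q$.*

The negative part comes from a stronger statement. One ordinary flow, sharing a graph with one family of $T$-joins, can encode an arbitrary linear system over the unit cube. This is an undirected counterpart of Itai's theorem on directed two-commodity flows [9].

**Theorem 1.2.** *Let $A\in\mathbb Z^{m\times n}$ and $c\in\mathbb Z^m$, where $m,n\geq 1$, and suppose $Q:=\{\lambda\in[0,1]^n:A\lambda=c\}$ is nonempty. Then there is an instance with $T_2\subseteq T_1$, $|T_2|=2$, $|T_1|=2m+4$, and with $n$ distinguished edges, such that the load vectors of $y^1$ on these edges, over all simultaneous packings, are exactly the points of $Q$.*

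For small terminal sets, we can bound the power of two when no capacity is spare. An instance is *critical* if it is feasible and every simultaneous packing saturates every edge. It is *Eulerian* if $w(\delta(v))+\sum(d_i:v\in T_i)$ is even for each vertex $v$.

**Theorem 1.3.** *Every critical instance with $k=2$ and $|T_1|,|T_2|\le4$ has a quarter-integral simultaneous packing, and a half-integral one if it is Eulerian.*

The closest earlier work concerns the fractionality of multiflows. When $|T_1|,|T_2|\le 4$, attaching pendant terminals turns our problem into a maximum multiflow problem whose commodity graph consists of two disjoint cliques. Quarter-integrality is known if one clique is a single edge [14]. In general, Hirai [7] proved $\frac1{24}$-integrality. Theorem 1.1 shows that the prime $3$ is never needed here.

The same prime appears in the classification of demand graphs. Those without three disjoint edges admit half-integral solutions, with the exception of $K_3+K_3$, the disjoint union of two triangles (see [11, 6]). Karzanov [12] conjectured that feasible Eulerian instances with this demand graph have half-integral solutions. Hirai [6] proved that they have $\frac1{12}$-integral solutions. We obtain the following.

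**Corollary 1.4.** *Every feasible multiflow problem with integer capacities and demands, and with demand graph $K_3+K_3$, has a dyadic solution. If it is critical and Eulerian, then it has a half-integral solution.*

Thus every demand graph without three disjoint edges is dyadic. For large terminal sets, we get the answer for any number of commodities.

**Corollary 1.5.** *Let $T_1,\dots,T_k$ be terminal sets with at least six elements each. Then $(T_1,\dots,T_k)$ is dyadic if, and only if, $|T_i\triangle T_j|\le2$ for all $i,j$.*

## 2 Splits and dyadic linear programming

In this section, we replace simultaneous packings by ways of dividing the capacities, and collect two facts on linear systems. We then settle the case of at most four terminals per set.

**Splits.** We use the single-commodity theory in the following form.

**Theorem 2.1** ([5, 3])**.** *Let $x\in\mathbb R_+^E$ and $d\in\mathbb Z_+$. There is a fractional packing of $T$-joins of value $d$ with load at most $x$ if, and only if, $x(B)\ge d$ for every $T$-cut $B$. If this holds and $x$ is dyadic, then the packing can be chosen dyadic.*

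The second assertion is proved in [3] for integral $x$ and packings of maximum value. The form above follows by scaling by a power of two, and then lowering entries one at a time until the value is $d$.

Given an instance with $k=2$, a *split* is a point of the polytope

$$
S:=\big\{x:\ \mathbf 0\le x\le w,\ \ x(B)\ge d_1\ \ \forall B\text{ a }T_1\text{-cut},\ \ (w-x)(B)\ge d_2\ \ \forall B\text{ a }T_2\text{-cut}\big\}.
$$

In any simultaneous packing, the load of $y^1$ is a split. Conversely, by Theorem 2.1, every split yields a simultaneous packing, and every dyadic split yields a dyadic one.

**Dyadic linear programming.** The next result lets us disregard the inequalities that are not implicit equalities.

**Theorem 2.2** ([1, 2])**.** *A nonempty rational polyhedron contains a dyadic point if its affine hull does.*

We also need a standard property of bidirected incidence matrices.

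**Lemma 2.3.** *Let $M$ be a $0,\pm1$ matrix with at most two nonzero entries per column. Suppose $Mz$ is integral and the columns in the support of $z$ are linearly independent. Let $F:=\{e:z_e\notin\mathbb Z\}$. Then $z$ is half-integral, every column in $F$ has two nonzero entries, and every row has zero or two nonzero entries in $F$.*

*Proof.* Every row that meets $F$ has at least two nonzero entries there, and by independence at least $|F|$ rows meet $F$. The columns in $F$ have at most $2|F|$ nonzero entries in total, so equality holds throughout. These rows and columns therefore form a nonsingular matrix with two nonzero entries in each row and column. Its blocks are cycles, each of determinant $\pm2$. Hence $z$ is half-integral. □

**Four terminals.** With at most four terminals, the cut equations at a minimal capacity vector can be rewritten so that each belongs to a single vertex. The proof starts with the usual uncrossing argument (see [10]).

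**Lemma 2.4.** *Let $T\subseteq V$ have even cardinality at most four. Let $\bar x\in\mathbb R^E_+$ satisfy $\bar x(B)\ge d$ for all $T$-cuts $B$, and call $B$ tight if equality holds. Suppose every edge in the support of $\bar x$ lies in a tight $T$-cut. Then there are $W\subseteq V$ and signs $\sigma(v,e)\in\{\pm1\}$ with the following property. A vector $x\in\mathbb R^E$ that vanishes outside the support of $\bar x$ satisfies $x(B)=d$ for all tight $B$ if, and only if, for all $v\in W$,*

$$
\sum_{e\in\delta(v)}\sigma(v,e)\,x_e=\begin{cases}d&\text{if }v\in T\\0&\text{otherwise.}\end{cases}\tag{1}
$$

*Proof.* Delete the edges outside the support of $\bar x$. Call $U\subseteq V$ *tight* if $|U\cap T|=1$ and $\bar x(\delta(U))=d$. As $|T|\le4$, every tight cut is $\delta(U)$ for a tight set $U$. Two sets *cross* if they intersect and neither contains the other. Let $\mathcal L$ be a maximal family of tight sets no two of which cross.

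**Claim 1.** *For every tight set $U$, the equation $x(\delta(U))=d$ is a linear combination of the equations $x(\delta(L))=d$, $L\in\mathcal L$. In particular, every edge lies in $\delta(L)$ for some $L\in\mathcal L$.*

*Proof of Claim.* We use induction on the number of members of $\mathcal L$ crossed by $U$. If there are none, then $U\in\mathcal L$. Suppose $U$ crosses $L\in\mathcal L$. Let $(U',U''):=(U\cap L,U\cup L)$ if $U$ and $L$ contain the same terminal, and $(U',U''):=(U-L,L-U)$ otherwise. In both cases $U'$ and $U''$ contain one terminal each, and

$$\chi_{\delta(U)}+\chi_{\delta(L)}=\chi_{\delta(U')}+\chi_{\delta(U'')}+2\chi_D$$

for some edge set $D$. Evaluating at $\bar x$ shows that $U',U''$ are tight and $D=\emptyset$. Every member of $\mathcal L$ that crosses $U'$ or $U''$ also crosses $U$, and $L$ crosses neither. So the induction hypothesis applies to both sets. ◇

**Claim 2.** *Every $L\in\mathcal L$ is either a single terminal, or of the form $L'\cup\{v\}$ with $L'\in\mathcal L$ and $v\notin L'\cup T$.*

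*Proof of Claim.* Let $t$ be the terminal in $L$. The members of $\mathcal L$ properly contained in $L$ all contain $t$, so they form a chain.

Suppose the chain is empty. By Claim 1, no edge has both ends in $L$. Hence $\delta(t)\subseteq\delta(L)$, so $\{t\}$ is tight. By maximality $\{t\}\in\mathcal L$, and so $L=\{t\}$.

Otherwise, let $L'$ be the largest set in the chain. By Claim 1, no edge has both ends in $L-L'$. Therefore

$$0=\bar x(\delta(L))-\bar x(\delta(L'))=\sum_{v\in L-L'}\Big(\bar x\big(\delta(L'\cup\{v\})\big)-\bar x(\delta(L'))\Big).$$

Every summand is nonnegative, so every $L'\cup\{v\}$ is tight. Such a set crosses no member of $\mathcal L$, so it belongs to $\mathcal L$. By the choice of $L'$, it equals $L$. ◇

Assign to each $L\in\mathcal L$ the terminal, or the vertex $v$, given by Claim 2. These vertices are distinct, because $L$ is the smallest member containing its vertex. Let $W$ be the set of them. For $L=L'\cup\{v\}$, subtract the equation of $L'$ from that of $L$. This gives (1), with sign $-1$ on the edges from $v$ to $L'$ and $+1$ on the other edges at $v$. The transformation is invertible, so the lemma follows from Claim 1. □

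**Two small terminal sets.** We now combine the equations of the two commodities by taking their sum and difference. This device is familiar from proofs of Hu's theorem (see [16], Chapter 71). Here it is applied separately at each vertex that has two equations.

**Theorem 2.5.** *If $|T_1|,|T_2|\le4$, then $(T_1,T_2)$ is dyadic.*

*Proof of Theorems 2.5 and 1.3.* Take a feasible instance. For $\bar x\in S$, write $\bar x^1:=\bar x$ and $\bar x^2:=w-\bar x$. An edge $e$ is *$i$-loose* if $\bar x^i_e>0$ and $e$ lies in no $T_i$-cut $B$ with $\bar x^i(B)=d_i$.

**Claim 1.** *Suppose the $1$-loose edges and the $2$-loose edges form the same set $Z$. Let $E^\ast:=\{e\in E-Z:0<\bar x_e<w_e\}$. Then the constraints of $S$ that are tight at $\bar x$, taken as equations, are equivalent to a system*

$$x_e=\bar x_e\in\{0,w_e\}\quad\forall e\in E-(Z\cup E^\ast),\qquad Mx_{E^\ast}=h,\tag{2}$$

*where $M$ is a $0,\pm1$ matrix and $h$ is half-integral. Each row of $M$ belongs to a vertex of $G/Z$ and involves only edges at that vertex. Rows belonging to the same vertex have disjoint supports. If $Z=\emptyset$ and the instance is Eulerian, then $h$ is integral.*

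*Proof of Claim.* No tight constraint involves an edge of $Z$. Contract $Z$, placing a new vertex in the $i$th terminal set when it arises from an odd number of elements of $T_i$. The new terminal sets have at most four elements, and their cuts are the $T_i$-cuts that avoid $Z$. No remaining edge is loose, so Lemma 2.4 applies to each of $\bar x^1,\bar x^2$.

Write down its equations for $x$ and for $w-x$, and substitute the integer values $x_e=\bar x_e$ for $e\notin Z\cup E^\ast$. Each vertex $v$ now has at most two equations, of the form

$$\sum\big(\pm x_e:e\in\delta(v)\cap E^\ast\big)=h^i_v,\qquad h^i_v\in\mathbb Z .$$

Every edge of $\delta(v)\cap E^\ast$ occurs in each of them. If there are two, replace them by half their sum and half their difference. The new equations have $0,\pm1$ coefficients, disjoint supports, and right-hand sides $\frac12(h^1_v\pm h^2_v)$. This gives (2).

Suppose $Z=\emptyset$ and $v$ has two equations. An edge $e\in\delta(v)$ contributes $\pm w_e$ to $h^1_v$ if $\bar x_e=w_e$, and to $h^2_v$ otherwise. Hence

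$$h^1_v+h^2_v\equiv w(\delta(v))+\sum(d_i:v\in T_i)\pmod 2,$$

which proves the last assertion. ◇

In particular, $M$ has at most two nonzero entries per column.

**Claim 2.** *If $\bar x$ is in the relative interior of $S$, then an edge is $1$-loose if, and only if, it is $2$-loose.*

*Proof of Claim.* Let $e$ be $1$-loose. Then $\bar x-\varepsilon\chi_e\in S$ for small $\varepsilon>0$, as the second commodity only gains capacity. Since $\bar x$ is in the relative interior, $\bar x+\varepsilon\chi_e\in S$ for small $\varepsilon>0$ as well. Thus $e$ is $2$-loose. The converse is symmetric. ◇

Take $\bar x$ in the relative interior of $S$. By Claims 1 and 2, the affine hull of $S$ is described by (2). Lemma 2.3, applied to a basic solution of $Mz=2h$, shows that this affine hull contains a quarter-integral point. By Theorem 2.2 there is a dyadic split, which proves Theorem 2.5.

For Theorem 1.3, it suffices to treat critical Eulerian instances, since we may double the capacities and demands. This time, let $\bar x$ be an extreme point of $S$. No edge $e$ is $i$-loose, for otherwise we could lower $\bar x^i_e$ and obtain from Theorem 2.1 a simultaneous packing that does not saturate $e$. So Claim 1 applies with $Z=\emptyset$ and $h$ integral, and $\bar x$ is the unique solution to (2). By Lemma 2.3, $\bar x$ is half-integral, and every vertex meets an even number of edges on which $\bar x$ is not integral.

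For each $i$, the multigraph with edge multiplicities $2\bar x^i$ therefore has even degrees, and its $T_i$-cuts have size at least $2d_i$. Join each $t\in T_i$ to a new vertex $t'$ by $2d_i$ parallel edges. The minimum cut separating one new vertex from the others has size $2d_i$.

We now use the theorem of Lovász [15] and Cherkassky [4]: if all vertices outside a set $R$ have even degree, there are edge-disjoint paths between distinct vertices of $R$ such that the number ending at each $r\in R$ equals the minimum size of a cut separating $r$ from $R-\{r\}$. Taking $R$ to be the new vertices, we get edge-disjoint paths between distinct elements of $T_i$, with exactly $2d_i$ ending at each.

If $|T_i|=2$, these paths are $T_i$-joins. If $|T_i|=4$, then complementary pairs of terminals are joined by equally many paths. Pairing these paths and taking symmetric differences gives $2d_i$ $T_i$-joins. Assigning $\frac12$ to each join, for $i=1,2$, gives a half-integral simultaneous packing. □

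## 3 Proof of the main theorem

We begin with the other positive case, which holds for any number of terminal sets.

**Lemma 3.1.** *If $|T_i\triangle T_j|\le2$ for all $i,j$, then $(T_1,\dots,T_k)$ is dyadic.*

*Proof.* Take a feasible instance. We may merge equal terminal sets, because a dyadic packing can be divided into dyadic packings of prescribed integer values. So $|T_i\triangle T_j|=2$ for $i\ne j$. Let $d:=\sum_id_i$ and $\mu:=\sum_i d_i\chi_{T_i}$.

Add a vertex $r$. For each $v\in V$, add a vertex $v'$, an edge $vv'$ of capacity $\mu_v$, and an edge $v'r$ of capacity $d-\mu_v$. Let $T$ consist of all the vertices $v'$, together with $r$ if $|V|$ is odd. A $T_i$-join of $G$ extends to a $T$-join by adding $vv'$ for $v\in T_i$ and $v'r$ for $v\notin T_i$. Thus the new graph has a fractional packing of $T$-joins of value $d$. By Theorem 2.1, it has a dyadic one, say $y$.

Each $\delta(v')$ is a $T$-cut of capacity $d$, so $y$ saturates it. For a $T$-join $J$, let $X_J:=\{v\in V:vv'\in J\}$. Then $J\cap E$ is an $X_J$-join of $G$, so $|X_J|$ is even. Moreover, $\sum_Jy_J\chi_{X_J}=\mu$. As $|X\triangle T_i|$ is an affine function of $\chi_X$,

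$$\sum_J y_J\,|X_J\triangle T_i|=\sum_jd_j\,|T_j\triangle T_i|=2(d-d_i).$$

We have $|X_J\triangle T_i|\ge2$ whenever $X_J\ne T_i$. So the joins with $X_J=T_i$ have total weight at least $d_i$. Summing over $i$ shows that equality holds for each $i$. Restricting the joins to $E$ gives a dyadic simultaneous packing. □

Next we prove Theorem 1.2. Each variable will be a long cycle that the two commodities must share in an alternating pattern, in the spirit of Lomonosov's three-commodity examples [13]. The equations will be imposed by $T_1$-cuts with three terminals on one shore.

*Proof of Theorem 1.2.* Add to $A\lambda=c$ a row indexed by $0$, equal to minus the sum of the other rows. This does not change $Q$. Every column now sums to zero, so we can write it as a nonempty sum of vectors $\chi_h-\chi_\ell$ with distinct $h,\ell\in\{0,\dots,m\}$. Call each summand a *block* $(h,\ell)$, and let $N$ be the total number of blocks. Set

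$$T_1:=\{u,u',a_0,b_0,\dots,a_m,b_m\},\qquad T_2:=\{b_0,b_1\},\qquad d_1=d_2:=2N .$$

For each column $j$, take a cycle $C_j$ on new vertices. It has four consecutive vertices for each block $(h,\ell)$ of that column, *labelled* $u,a_h,u',a_\ell$ in this order. For $\lambda\in[0,1]^n$, give the edges of $C_j$ the values $\lambda_j$ and $1-\lambda_j$ alternately, with $\lambda_j$ on the first edge of every block. One such first edge of $C_j$ is the $j$th distinguished edge.

Let $n_i$ be the number of vertices labelled $a_i$, and let $n_i^-$ be the number of blocks with $\ell=i$. The edges whose ends are labelled $u,a_i$ have total value

$$\varphi_i(\lambda):=(A\lambda)_i+n_i^- ,$$

and those whose ends are labelled $u',a_i$ have total value $n_i-\varphi_i(\lambda)$. Put $s_i:=c_i+n_i^-$. Then $\lambda\in Q$ if, and only if, $\varphi_i(\lambda)=s_i$ for all $i$. Since $Q\ne\emptyset$, we have $0\le s_i\le n_i$. Also,

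$$\sum_in_i=2N,\qquad \sum_i s_i=\sum_i\varphi_i(\lambda)=N.\tag{3}$$

Give the cycle edges capacity $1$, and add two further sets of edges.

- $E_1$ has an edge of capacity $1$ from every cycle vertex to its label. For each $i$, it also has edges $b_iu'$, $b_iu$, $a_ib_i$ of capacities $s_i$, $n_i-s_i$, $2N-n_i$, respectively.
- $E_2$ has an edge of capacity $1$ from $b_0$ to every cycle vertex labelled $u$ or $u'$, and from $b_1$ to every other cycle vertex.

Let $x(\lambda)$ equal $w$ on $E_1$, equal $0$ on $E_2$, and take the values above on the cycles.

**Claim 1.** *Every split $x$ equals $x(\lambda)$ for some $\lambda\in[0,1]^n$.*

*Proof of Claim.* By (3), each of the $T_1$-cuts $\delta(u),\delta(u'),\delta(a_i)$ has capacity $2N$. Their union is $E_1$, so $x=w$ on $E_1$. Each of the $T_2$-cuts $\delta(b_0),\delta(b_1)$ has capacity $2N$ outside $E_1$, so $x=0$ on $E_2$.

Let $v$ be a cycle vertex, and let $\xi$ be the sum of $x$ over its two cycle edges. The set consisting of $v$ and its label defines a $T_1$-cut of $x$-value $2N-1+\xi$, so $\xi\ge1$. The set consisting of $v$ and its neighbour along $E_2$ defines a $T_2$-cut of $(w-x)$-value $2N-1+(2-\xi)$, so $\xi\le1$. Hence $x$ alternates on every cycle, as required. ◇

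**Claim 2.** *If $x(\lambda)$ is a split, then $\lambda\in Q$.*

*Proof of Claim.* Identify every cycle vertex with its label. In the resulting graph on $T_1$, every vertex has $x(\lambda)$-degree $2N$. The $T_1$-cut defined by $\{u,a_i,b_i\}$ therefore has value

$$6N-2\big(\varphi_i(\lambda)+(n_i-s_i)+(2N-n_i)\big)=2N+2\big(s_i-\varphi_i(\lambda)\big).$$

Thus $\varphi_i(\lambda)\le s_i$ for all $i$. By (3), equality holds for all $i$. ◇

**Claim 3.** *If $\lambda\in Q$, then there is a simultaneous packing in which $y^1$ has load $x(\lambda)$.*

*Proof of Claim.* Write $x:=x(\lambda)$. Let $e$ be a cycle edge, and let $a_i$ be the label of one of its ends. Form a $T_1$-join from

- $e$ and the two edges joining its ends to their labels,
- the edge $b_iu'$ if the other end of $e$ is labelled $u$, and the edge $b_iu$ otherwise,
- the edges $a_hb_h$ for $h\ne i$.

Give this join weight $x_e$. The weights add up to $2N$, and every edge from a cycle vertex to its label has load $1$. The loads on $b_iu'$, $b_iu$, $a_ib_i$ are $\varphi_i(\lambda)$, $n_i-\varphi_i(\lambda)$, $2N-n_i$. As $\varphi_i(\lambda)=s_i$, the load vector is $x$.

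The edge $e$ and the two edges of $E_2$ at its ends form a $b_0b_1$-path. Give this path weight $1-x_e$. These paths have total weight $2N$ and load $w-x$. ◇

The load of $y^1$ is always a split, so the three claims prove the theorem. □

We can now prove the main theorem.

*Proof of Theorem 1.1.* The two conditions are sufficient by Lemma 3.1 and Theorem 2.5. Suppose that neither holds. By symmetry, we may assume $|T_1|\ge6$.

Apply Theorem 1.2 to the single equation $q\lambda=1$. We get a feasible instance with terminal sets $T_2^\ast\subseteq T_1^\ast$ of sizes two and six, in which $y^1$ always has load $\frac1q$ on one edge. It remains to change the terminal sets to $T_1,T_2$.

Let $\alpha:=|T_1-T_2|$, $\beta:=|T_1\cap T_2|$ and $\gamma:=|T_2-T_1|$. Then

$$\alpha+\beta\ge6,\qquad\beta+\gamma\ge2,\qquad\alpha+\gamma\ge4 .$$

We choose six disjoint subsets of $T_1\cup T_2$. Four are to meet $T_1$ oddly and $T_2$ evenly, and two are to meet both oddly. If $\alpha\ge4$ and $\beta\ge2$, singletons suffice. Otherwise, we supplement the singletons as follows.

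- If $\beta<2$, use $2-\beta$ pairs, each with one element in $T_1-T_2$ and one in $T_2-T_1$.
- If $\alpha<4$, use $4-\alpha$ pairs, each with one element in $T_1\cap T_2$ and one in $T_2-T_1$.

The displayed inequalities show that these two cases are exclusive and that there are enough elements in each. The set of unused elements meets both $T_1$ and $T_2$ evenly.

Add the elements of $T_1\cup T_2$ to the graph as pendant vertices, on edges of capacity $d_1+d_2$. Attach the first four subsets to the four vertices of $T_1^\ast-T_2^\ast$, and the other two to the two vertices of $T_2^\ast$, one subset per vertex. Attach all unused elements to a single vertex. The $T_i$-joins of the new graph are exactly the $T_i^\ast$-joins of the old graph, extended by the pendant edges at $T_i$. So the new instance is feasible and still forces the load $\frac1q$. Hence $q$ divides the least common denominator of every simultaneous packing. Taking $q=3$ shows that $(T_1,T_2)$ is not dyadic. □

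Corollary 1.5 follows from Lemma 3.1 and from Theorem 1.1, applied with all but two demands equal to zero.

*Proof of Corollary 1.4.* Let $A_1,A_2$ be the vertex sets of the two demand triangles, and let $d_i$ be the total demand within $A_i$. For $i=1,2$, add a vertex $r_i$, and join it to each $v\in A_i$ by an edge whose capacity is the demand of the pair $A_i-\{v\}$. Let $T_i:=A_i\cup\{r_i\}$.

A path between the two vertices of $A_i-\{v\}$, together with $r_iv$, is a $T_i$-join. So the new instance is feasible. Conversely, $\delta(r_i)$ has capacity $d_i$. Hence, in any simultaneous packing, $y^i$ saturates this cut, and each join in its support uses exactly one edge of it. Removing that edge $r_iv$ leaves an $(A_i-\{v\})$-join of the original graph, which contains the required path. We thus recover a multiflow with the same weights.

Finally, the new instance is critical and Eulerian if the original one is. Apply Theorems 2.5 and 1.3. □

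## 4 A conjecture

Theorem 1.1 determines the dyadic pairs, but it does not bound the power of two that they need. For $|T_1\triangle T_2|\le2$, the proof of Lemma 3.1 reduces this question to the one for a single terminal set. For $|T_1|,|T_2|\le4$, we have proved a bound only for critical instances. In other instances, the quarter-integral point found in the affine hull of $S$ may lie outside $S$. We conjecture that criticality is unnecessary.

**Conjecture 4.1.** *Every feasible Eulerian instance with $k=2$ and $|T_1|,|T_2|\le4$ has a half-integral simultaneous packing.*

By the proof of Corollary 1.4, this would imply Karzanov's conjecture for $K_3+K_3$ in full.

## References

[1] A. Abdi, G. Cornuéjols, B. Guenin, and L. Tunçel. Total dual dyadicness and dyadic generating sets. *Math. Programming*, 206:125–143, 2024.

[2] A. Abdi, G. Cornuéjols, B. Guenin, and L. Tunçel. Dyadic linear programming and extensions. *Math. Programming*, 213:473–516, 2025.

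[3] A. Abdi, G. Cornuéjols, and Z. Palion. On dyadic fractional packings of $T$-joins. *SIAM J. Discrete Math.*, 36(3):2445–2451, 2022.

[4] B. V. Cherkassky. A solution of a problem on multicommodity flows in a network (in Russian). *Ekonomika i Matematicheskie Metody*, 13:143–151, 1977.

[5] J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Math. Programming*, 5:88–124, 1973.

[6] H. Hirai. Bounded fractionality of the multiflow feasibility problem for demand graph $K_3+K_3$ and related maximization problems. *J. Combin. Theory Ser. B*, 102:875–899, 2012.

[7] H. Hirai. The maximum multiflow problems with bounded fractionality. *Math. Oper. Res.*, 39:60–104, 2014.

[8] T. C. Hu. Multi-commodity network flows. *Oper. Res.*, 11:344–360, 1963.

[9] A. Itai. Two-commodity flow. *J. ACM*, 25:596–611, 1978.

[10] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21:39–60, 2001.

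[11] A. V. Karzanov. Half-integral five-terminus flows. *Discrete Appl. Math.*, 18:263–278, 1987.

[12] A. V. Karzanov. Undirected multiflow problems and related topics: some recent developments and results. In *Proceedings of the International Congress of Mathematicians (Kyoto, 1990)*, pages 1561–1571, 1991.

[13] M. V. Lomonosov. Combinatorial approaches to multiflow problems. *Discrete Appl. Math.*, 11:1–93, 1985.

[14] M. V. Lomonosov. On return path packing. *European J. Combin.*, 25:35–53, 2004.

[15] L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.*, 28:129–138, 1976.

[16] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.
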